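# Faster minimax rates for extremal regression with rigidly clustered heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of extreme conditional quantiles have the same limit under mixing as under independence. We ask whether serial dependence carries information that they miss, and show that it can improve the minimax rate by a power of the sample size. The model is $Y_t=q(U_t|X_t)$, with uniform ranks $(U_t)$ independent of the covariates $(X_t)$. We assume geometrically decaying dependence, a lower bound on the density of consecutive covariates, and Pareto-type tails with a polynomial remainder and Hölder-smooth index and scale. Clusters are called rigid if, with probability bounded away from zero, the ratio of two consecutive tail probabilities is constant up to a polynomially small error. This covers heavy-tailed linear and moving maxima processes under mild conditions. For every degree of rigidity we find, up to logarithms, the minimax rates for the conditional tail index, its ratios and extreme conditional quantiles. All are faster than for independent data. With enough rigidity, and a dimension at most twice the smoothness, the conditional tail index is estimable at the rate available without covariates, again up to logarithms. One estimator attains these rates without knowing the dependence. It uses the regularity constants and an exhaustive search.

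*MSC subject classifications:* Primary 62G32; secondary 62C20, 62G08, 62M10.

*Keywords and phrases:* Conditional quantiles, extremal clustering, heavy tails, minimax rates, serial dependence.

## 1. Introduction

### 1.1. Motivation

Nonparametric extremal regression discards data twice. It keeps the observations whose covariate is near the point of interest, and then only the largest of these. Daouia, Stupfler and Usseglio-Carleve [10] extend the kernel theory of [9] to $\alpha$-mixing data and find that the limit laws do not change. Logarithms aside, their best rate is $n^{-2b/(2+(p+4)b)}$, where $p$ is the covariate dimension and $-b$ the second-order parameter. The limits of the conditional Hill estimator and tail process are likewise unaffected by mixing [4]. Without covariates, the optimal rate is the faster $n^{-b/(1+2b)}$ [14].

The explanation given in [10] is that observations in the same kernel window tend to be far apart in time. This is a property of the estimator, and it leaves a question open: *can clustered data be more informative than independent data, to the point of changing the rate?*

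To see why they might, suppose that $\log Y_t=c(X_t)+\gamma(X_t)V_t$, with standard exponential $V_t$. If a cluster of extremes evolves according to $V_{t+1}=V_t+d$, then

$$\frac{\log Y_{t+1}-c(X_{t+1})}{\gamma(X_{t+1})}-\frac{\log Y_t-c(X_t)}{\gamma(X_t)}=d. \tag{1}$$

This noiseless equation links the tails at two covariate values that may be far apart. A kernel window rarely contains both.

Dependence is known to reduce asymptotic variances at an unchanged rate, in mean regression [21], in copula Markov models [7] and in tail index estimation with a related variable [1]. Nearly deterministic cluster shapes are known to identify the parameters of the dynamics very precisely [11, 22]. Extremes can also be pooled when the tail index is assumed constant [13]. We know of no published result in which serial dependence improves the rate for a nonparametric conditional tail.

### 1.2. Contribution and outline of the paper

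We use a nonparametric version of the nonlinear regression model of [10, Section 4]. Let $s$ be the smoothness of $\gamma$ and $c$. We assume that the relation $V_{t+1}=V_t+d$ holds up to an error of order $e^{-\kappa V_t}$, with probability bounded away from zero. Define $r_\star=b/(1+2b)$ and

$$\frac1{r_\kappa}=\frac ps+\begin{cases}2+(1-2\kappa)/b,&0\le\kappa\le\min(1/2,b),\\ 1/\kappa,&1/2\le\kappa\le b,\\ 1/b,&\kappa\ge b.\end{cases} \tag{2}$$

Under the conditions of Section 2.1, and up to logarithms, we prove that the minimax rate is

- $n^{-r_\kappa}$ for the ratio $\gamma(x)/\gamma(x')$;
- $n^{-\min(r_\kappa,r_\star)}$ for $\gamma(x)$ and for extreme conditional quantiles.

For independent data the exponent is $r_0$, which for $s=2$ is that of [10]. Every $\kappa>0$ improves on it. If $\kappa\ge b$ and $p\le2s$, localization does not affect the exponent for $\gamma(x)$ at all. If the law of the ranks is known and $d\ne0$, then $\gamma$ itself is estimable with exponent $r_\kappa$, which may exceed $1/2$.

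The simulation design of [10, Section 6.1] is an example. With $s=2$, the exponent $2/7$ becomes $1/3$ for the tail index and $2/3$ for its ratios.

Our estimator is built to establish these rates. It is not computationally practical, and we do not optimize logarithmic factors. The independence of ranks and covariates excludes lagged responses as covariates.

Section 2 gives the estimator and the minimax theory. Section 3 reduces conditional inference to unconditional inference, and Section 4 treats examples. Proofs are in the appendices. Throughout, $L=\log n$, $|A|$ is the volume of $A$, and $\operatorname{osc}f=\sup f-\inf f$.

## 2. Extremal regression with rigid clusters

### 2.1. Framework

Let $(X_t)$ and $(U_t)$ be independent stationary sequences, with $X_t\in\mathbb R^p$ and $U_t$ uniform on $(0,1)$. We observe $(X_t,Y_t)_{1\le t\le n}$, where $Y_t=q(U_t|X_t)$ and $q(\cdot|x)$ is the conditional quantile function. Put $V_t=-\log(1-U_t)$, and let $\mu$ be the law of $(V_1,V_2)$.

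Estimation takes place on a cube, normalized to $\mathcal X=[0,1]^p$. The covariates may fall outside it. Fix $s,b>0$ and $M\ge4$. Let $\|\cdot\|_s$ be the Hölder norm on $\mathcal X$ built from derivatives of order at most $\lceil s\rceil-1$. Let $\Theta$ be the set of pairs $(\gamma,c)$ with $\gamma\ge1/M$ and $\|\gamma\|_s,\|c\|_s\le M$.

**Condition $\mathcal T$.** For some $(\gamma,c)\in\Theta$, all $x\in\mathcal X$ and all $v\ge M$,
$$|\log q(1-e^{-v}|x)-\gamma(x)v-c(x)|\le Me^{-bv}.$$

**Condition $\mathcal D$.** The strong mixing coefficients of $(X_t)$ satisfy $\alpha(j)\le e^{-j/M}$. Moreover, $\mathbb P(X_1\in A,X_2\in B)\ge|A||B|/M$ for Borel sets $A,B\subset\mathcal X$.

**Condition $\mathcal W$.** There is a sequence $(W_t)$ with $\alpha(j)\le e^{-j/M}$ such that $(U_t,W_t)$ is stationary and independent of $(X_t)$. For each $j\ge1$, some $[0,1]$-valued function $G_j$ satisfies
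$$\mathbb E|U_t-G_j(W_{t-j},\dots,W_{t+j})|\le Me^{-j/M}.$$

Geometrically mixing ranks satisfy $\mathcal W$ with $W_t=U_t$. The next condition is the source of the gain.

**Condition $\mathcal R_\kappa$.** There is $d\in[-M,M]$ such that, for all $v\ge M$,
$$\mathbb P\big(|V_2-V_1-d|\le Me^{-\kappa v}\ \big|\ v\le V_1\le v+v^{-2}\big)\ge1/M.$$

For $\kappa>0$, this is a quantitative way of requiring an atom at $e^d$ in the lag-one spectral tail process [3] of $(e^{V_t})$. The error need not be centered, and the other transitions are unrestricted.

Let $\mathcal P_0$ be the class of laws satisfying $\mathcal T$, $\mathcal D$ and $\mathcal W$. For $\kappa>0$, let $\mathcal P_\kappa$ be the subclass that also satisfies $\mathcal R_\kappa$.

### 2.2. Tail index and extreme quantile estimation

Let $\Theta_n$ be a finite subset of $\Theta$ that is $n^{-b-1}$-dense in the uniform norm. A candidate $\theta=(\gamma_\theta,c_\theta)$ defines the residuals
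$$V_t^\theta=\frac{\log Y_t-c_\theta(X_t)}{\gamma_\theta(X_t)},\qquad X_t\in\mathcal X,$$
where $\log y=-\infty$ for $y\le0$. We retain the candidates for which *pairs* of large residuals look independent of the covariates. Estimation through independence of residuals goes back to [17].

A *resolution* is a pair of integers $v\ge\sqrt L$ and $J\ge1$ such that $m=nJ^{-p}e^{-v}\ge L^{20}$. Its tolerances are
$$\eta=L^3m^{-1/2},\qquad\epsilon=Le^{-bv}.$$
Partition $\mathcal X$ into $J^p$ equal cubes, called cells. A pair $(A,B)$ of nonempty unions of cells is *admissible* if
$$\max(|A|,|B|)\ge\tfrac12\quad\text{and}\quad\min(|A|,|B|)\ge\tfrac12\{1-\max(|A|,|B|)\}.$$
For such a pair, with $0/0=0$, set
$$\widehat\mu^\theta_{A,B}(S)=\frac{\#\{t<n:X_t\in A,\ X_{t+1}\in B,\ (V_t^\theta,V_{t+1}^\theta)\in S\}}{\#\{t<n:X_t\in A,\ X_{t+1}\in B\}}. \tag{3}$$

Let $\mathcal S_v$ consist of the half-planes $\{(u,u'):u\ge a_1\}$ and the polygons
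$$\{(u,u'):a_1\le u\le a_2,\ a_3\le u'\le a_4,\ u'-u\le a_5\},$$
where $|a_i-v|\le M+3$ for $i\le4$ and $|a_5|\le M+3$. We write $S^\sigma$ for the set obtained by relaxing each defining inequality of $S$ by $\sigma$. A negative $\sigma$ tightens them.

The *accepted set* $\widehat\Theta_n$ consists of the $\theta\in\Theta_n$ that satisfy the following at every resolution.

**(a)** For every cell $A$ and $a\in\{v,v+1\}$,
$$|\widehat\mu^\theta_{A,\mathcal X}(\{u\ge a\})-e^{-a}|\le(\eta+2\epsilon)e^{-v}.$$

**(b)** For all admissible $(A,B)$ and $(A',B')$, whenever $S,S^{2\epsilon}\in\mathcal S_v$,
$$\widehat\mu^\theta_{A,B}(S)\le\widehat\mu^\theta_{A',B'}(S^{2\epsilon})+2\eta e^{-v}.$$

Let $(\widehat\gamma,\widehat c)$ be the first accepted candidate in a fixed ordering, or a fixed point of $\Theta$ if none is accepted. Put $\widehat q(\tau|x)=e^{\widehat c(x)}(1-\tau)^{-\widehat\gamma(x)}$. The construction uses $(s,b,M)$, but not $\kappa$, $d$ or $\mu$.

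**THEOREM 2.1.** *Let $\kappa\ge0$. There is $C=C(p,s,b,M,\kappa)$ such that, for $n\ge C$ and every law in $\mathcal P_\kappa$, the following holds with probability at least $1-C/n$. The set $\widehat\Theta_n$ contains a point within $n^{-b-1}$ of $(\gamma,c)$, and every $\theta\in\widehat\Theta_n$ satisfies*
$$\sup_{x,x'\in\mathcal X}\left|\frac{\gamma_\theta(x)}{\gamma_\theta(x')}-\frac{\gamma(x)}{\gamma(x')}\right|\le n^{-r_\kappa}L^C, \tag{4}$$
$$\|\gamma_\theta-\gamma\|_\infty+\|c_\theta-c\|_\infty\le n^{-\min(r_\kappa,r_\star)}L^C. \tag{5}$$
*On the same event, for all $x\in\mathcal X$ and $\tau\in[1-1/n,1)$,*
$$\left|\log\frac{\widehat q(\tau|x)}{q(\tau|x)}\right|\le n^{-\min(r_\kappa,r_\star)}L^C\log\frac1{1-\tau}.$$

The envelope of the accepted $\gamma_\theta$, widened by $n^{-b-1}$, is therefore a confidence band with uniform coverage over $\mathcal P_0$. Its width shrinks at the faster rate whenever the clusters are rigid.

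### 2.3. Minimax exponents

We say that a real functional $T$ has *minimax exponent* $r$ over a class $\mathcal Q$ if, for some $C$,
$$\inf_{\widehat T}\sup_{\mathcal Q}\mathbb P(|\widehat T-T|>n^{-r}L^C)\to0,\qquad\liminf_{n}\inf_{\widehat T}\sup_{\mathcal Q}\mathbb P(|\widehat T-T|>n^{-r}L^{-C})\ge\tfrac12.$$

**THEOREM 2.2.** *Fix $\kappa\ge0$, distinct $x,x'\in\mathcal X$ and $a\ge1$, and let $M$ be large enough. Over $\mathcal P_\kappa$, the minimax exponent of $\gamma(x)/\gamma(x')$ is $r_\kappa$. That of $\gamma(x)$ and of $\log q(1-n^{-a}|x)$ is $\min(r_\kappa,r_\star)$. Over the i.i.d. members of $\mathcal P_0$, all three exponents equal $r_0$.*

The three cases of (2) reflect different constraints. In the first, many noisy equations (1) are averaged in each cell. In the second, precision grows so quickly with the level that the largest clusters dominate. In the third, the only constraint is that each cell contain a cluster high enough for the Pareto approximation to hold.

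When $d$ is unknown, (1) determines $\gamma$ only up to a constant factor. The exponent $r_\star$ is the cost of estimating that factor. Our lower bound for it is a worst-case bound that uses $d=0$. The cost disappears if the dependence is known and $d\neq0$.

**THEOREM 2.3.** *Fix a law for $(U_t)$ satisfying $\mathcal W$ and $\mathcal R_\kappa$, with $\kappa>0$ and $d\ne0$. Let $\mathcal Q$ consist of the members of $\mathcal P_\kappa$ with this rank law. There is an estimator $\widetilde\gamma$, using $\mu$, such that $\|\widetilde\gamma-\gamma\|_\infty\le n^{-r_\kappa}L^C$ with probability $1-O(1/n)$, uniformly over $\mathcal Q$.*

*The minimax exponent of $\gamma(x)$ over $\mathcal Q$ is exactly $r_\kappa$ in each of the following cases:*

*(i) $\kappa\ge b$;*

*(ii) $U_t=F_Z(Z_t)$, where $Z_t=\phi Z_{t-1}+\xi_t$ has distribution function $F_Z$, $0<\phi<1$, the $\xi_t$ are i.i.d. Student with $\nu>1$ degrees of freedom, and $\kappa=1/\nu$.*

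## 3. Inference at the unconditional rate

The fitted residuals $\widehat V_t=V_t^{(\widehat\gamma,\widehat c)}$ allow each large observation to be transported to any covariate value. Let $n_{\mathcal X}$ be the number of $t\le n$ with $X_t\in\mathcal X$. Let $V_{(1)}\ge V_{(2)}\ge\cdots$ and $\widehat V_{(1)}\ge\widehat V_{(2)}\ge\cdots$ be the order statistics over these $t$, and put
$$\widehat Y_{(i)}(x)=\exp\{\widehat c(x)+\widehat\gamma(x)\widehat V_{(i)}\}.$$

**THEOREM 3.1.** *Consider a law in $\mathcal P_\kappa$, and integers $k=k_n$ with $n^a\le k\le n^{1-a}$ for some $a>0$. With probability $1-O(1/n)$,*
$$\sup_{x\in\mathcal X}\max_{i\le k+1}|\log\widehat Y_{(i)}(x)-c(x)-\gamma(x)V_{(i)}|\le C(k/n)^b+n^{-r_\kappa}L^C.$$

Apply the Hill and Weissman [20] estimators to the transported sample:
$$\check\gamma(x)=\frac1k\sum_{i=1}^k\log\frac{\widehat Y_{(i)}(x)}{\widehat Y_{(k+1)}(x)},\qquad\check q(\tau_n|x)=\widehat Y_{(k+1)}(x)\,e^{\check\gamma(x)\Lambda_n},$$
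where $\Lambda_n=\log\{k/(n_{\mathcal X}(1-\tau_n))\}$. Let $H_k=k^{-1}\sum_{i\le k}(V_{(i)}-V_{(k+1)})$ be the Hill statistic of the unobserved ranks.

**COROLLARY 3.2.** *In Theorem 3.1, suppose that $r_\kappa>r_\star$, $k=o(n^{2r_\star})$ and $\tau_n\in[1-1/n,1)$. Suppose also that*
$$\sqrt k(H_k-1)\xrightarrow{d}\mathcal N(0,\sigma_H^2),\qquad\sqrt k\{V_{(k+1)}-\log(n_{\mathcal X}/k)\}=O_{\mathbb P}(1). \tag{6}$$
*Then, uniformly in $x\in\mathcal X$, both*
$$\sqrt k\left(\frac{\check\gamma(x)}{\gamma(x)}-1\right)\quad\text{and}\quad\frac{\sqrt k}{\gamma(x)\Lambda_n}\log\frac{\check q(\tau_n|x)}{q(\tau_n|x)}$$
*equal $\sqrt k(H_k-1)+o_{\mathbb P}(1)$. They therefore converge to one Gaussian variable, the same for every $x$.*

Assumption (6) is a univariate statement about the series $e^{V_t}\mathbb 1\{X_t\in\mathcal X\}$, whose tail is exactly Pareto. Sufficient conditions are given in [12, 16]. The normalization $\sqrt{kh^p}$ of [10], with bandwidth $h$, is replaced by $\sqrt k$. Since the limit does not depend on $x$, asymptotic pointwise intervals are also simultaneous bands.

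## 4. Models satisfying the assumptions

In each example $M$ is taken large enough. Any quantile function satisfying $\mathcal T$ and any independent covariate process satisfying $\mathcal D$ may be used.

*Linear processes.* The following includes causal ARMA processes whose first moving-average weight is positive.

**PROPOSITION 4.1.** *Let $Z_t=\sum_{j\ge0}a_j\xi_{t-j}$, where $a_0=1$, $a_1>0$ and $a_j=O(\varrho^j)$ for some $\varrho\in(0,1)$. Let the $\xi_t$ be i.i.d. with a bounded density satisfying*
$$f_\xi(\pm z)=c_\pm z^{-\nu-1}+O(z^{-\nu-2})\quad\text{as }z\to\infty,$$
*where $\nu>1$, $c_+>0$ and $c_-\ge0$. Then $U_t=F_Z(Z_t)$ satisfies $\mathcal W$ and $\mathcal R_{1/\nu}$, with $d=\nu\log a_1$.*

*Moving maxima.* Here the rigid transitions are the signature patterns of [22].

**PROPOSITION 4.2.** *Let $Z_t=\max_{l,j}a_{l,j}\xi_{l,t-j}$, with finitely many nonnegative weights summing to one and i.i.d. unit Fréchet $\xi_{l,t}$. If $a_{l,j}a_{l,j+1}>0$ for some $(l,j)$, then $U_t=e^{-1/Z_t}$ satisfies $\mathcal W$ and $\mathcal R_1$, with $d=\log(a_{l,j+1}/a_{l,j})$.*

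*The uniform autoregression.* This process is due to Chernick [8].

**PROPOSITION 4.3.** *Let $N\ge2$ be an integer and $U_t=U_{t-1}/N+\xi_t$, with $\xi_t$ i.i.d. uniform on $\{0,1/N,\dots,(N-1)/N\}$. The stationary solution satisfies $\mathcal W$ and every $\mathcal R_\kappa$, with $d=\log N$.*

The simulations of [10, Section 6.1] use these ranks with $N=5$. They are described there as $\alpha$-mixing, but they are not, since $U_{t-1}$ is the fractional part of $NU_t$ (compare [2]). This is why $\mathcal W$ is stated through approximations.

In those simulations $\log q(1-e^{-v}|x)=\gamma(x)\{v+\log(1-e^{-v})\}$, so $\mathcal T$ holds with $b=1$. The scalar covariate is a transformed Gaussian GARCH process. It is geometrically mixing [6], and its consecutive pairs have a density bounded below on compact subsets of $(0,1)^2$. Our results thus apply on every compact subinterval of $(0,1)$. For $s=2$ and $\kappa\ge1$,
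$$r_0=\tfrac27,\qquad r_\star=\tfrac13,\qquad r_\kappa=\tfrac23.$$

## Appendix A: Proofs of the main results

Throughout, $n$ is large and $C$ may change from line to line. In Section A.1 and the proof of Theorem 2.1, constants depend only on $(p,s,b,M,\kappa)$.

### A.1. Auxiliary results

Fix $\theta_n\in\Theta_n$ within $n^{-b-1}$ of $(\gamma,c)$. Write $V_t^*$ and $\widehat\mu^*$ for the quantities associated with $\theta_n$. By $\mathcal T$, we have $V_t^*=\Psi(X_t,V_t)$, where $\Psi(x,\cdot)$ is nondecreasing and
$$|\Psi(x,u)-u|\le C(e^{-bu}+un^{-b-1}),\qquad u\ge M. \tag{7}$$

We use the following inequality [18, Theorem 2]. If the $\xi_t$ are centered, $|\xi_t|\le1$ and $\alpha(j)\le e^{-2aj}$, then for $N\ge2$,
$$\mathbb P\Big(\Big|\sum_{t\le N}\xi_t\Big|\ge y\Big)\le2\exp\Big(-\frac{C_ay^2}{N\varsigma^2+1+y\log^2N}\Big). \tag{8}$$
Here $C_a>0$ depends only on $a$, and $\varsigma^2=\sup_t\{\operatorname{Var}\xi_t+2\sum_{t'>t}|\operatorname{Cov}(\xi_t,\xi_{t'})|\}$.

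**LEMMA A.1.** *There is an event $\mathcal E_n$ of probability at least $1-C/n$ on which, for every resolution, admissible $(A,B)$ and $S\in\mathcal S_v$,*
$$\mu(S^{-\epsilon})-\eta e^{-v}\le\widehat\mu^*_{A,B}(S)\le\mu(S^\epsilon)+\eta e^{-v}, \tag{9}$$
*and the denominator in (3) is at least $n|A||B|/(2M)$. On $\mathcal E_n$, the candidate $\theta_n$ is accepted.*

*Proof.* Take $j=\lceil C_0L\rceil$, $\widetilde U_t=G_j(W_{t-j},\dots,W_{t+j})$ and $\widetilde V_t=-\log(1-\widetilde U_t)$. For large $C_0$, Markov's inequality gives $\mathbb P(|U_t-\widetilde U_t|>n^{-b-1})\le n^{-2}$. Discard the event that this happens for some $t\le n$.

Clip $V_t$, $\widetilde V_t$ and $V_t^*$ to $[v-M-4,v+M+4]$. By (7), monotonicity and $e^v\le n$, the clipped values differ by at most $Ce^{-bv}=o(\epsilon)$. Given $S\in\mathcal S_v$, choose sets $S_\pm$ of the same form, with parameters in $n^{-b}\mathbb Z$, such that
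$$S^{-\epsilon/4}\subset S_-\subset S^{-\epsilon/8},\qquad S^{\epsilon/8}\subset S_+\subset S^{\epsilon/4}.$$
The numerator of $\widehat\mu^*_{A,B}(S)$ then lies between the sums over $t<n$ of
$$I_t^\pm=\mathbb 1\{X_t\in A,\ X_{t+1}\in B,\ (\widetilde V_t,\widetilde V_{t+1})\in S_\pm\}.$$
With $\pi=\mathbb P(X_1\in A,X_2\in B)$, independence gives
$$\mathbb EI_t^+\le\pi\{\mu(S^\epsilon)+2n^{-2}\},\qquad\mathbb EI_t^-\ge\pi\{\mu(S^{-\epsilon})-2n^{-2}\}.$$
Both means are at most $\bar\pi=C\pi e^{-v}$, and $n^{-2}=o(\eta e^{-v})$.

Suppose that the smaller of $A$ and $B$ has $i$ cells. Then $n\bar\pi\ge im/C$ by $\mathcal D$. The complement of the larger set has at most $2i$ cells, so there are at most $n^{4i}$ such pairs.

Split the times into residue classes modulo $2j+2$. Mixing coefficients of independent sequences are subadditive [5, Theorem 5.1]. Along each class, $(I_t^\pm)$ therefore has coefficients $\alpha(l)\le\min(1/4,2e^{-l/M})\le e^{-2l/(3M)}$. Its covariances are bounded by $\min(\bar\pi,\alpha(l))$, so $\varsigma^2\le C\bar\pi L$.

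Apply (8) to each class and put $z=C_1iL$. Outside an event of probability $CLe^{-z}$,
$$\Big|\sum_{t<n}(I_t^\pm-\mathbb EI_t^\pm)\Big|\le CL\big(\sqrt{n\bar\pi Lz}+zL^2\big)\le Cn\bar\pi L^2m^{-1/2}=o(n\pi\eta e^{-v}).$$
The same argument shows that the denominator is $(n-1)\pi\{1+o(\eta)\}$.

There are at most $nL$ resolutions, each with $O(n^{5b})$ sets $S_\pm$. For large $C_1$, a union bound over these, the pairs and $i$ proves (9) and the bound on the denominator. Finally, (9) implies (a) and (b) for $\theta_n$. ∎

We now work on $\mathcal E_n$ and fix an accepted $\theta$. Then $V_t^\theta=V_t^*+D(X_t,V_t^*)$, where
$$D(x,u)=\lambda(x)u+\frac{c_{\theta_n}(x)-c_\theta(x)}{\gamma_\theta(x)},\qquad\lambda=\frac{\gamma_{\theta_n}}{\gamma_\theta}-1.$$
The affine map $\phi_x(u)=u+D(x,u)$ has slope in $[M^{-2},M^2]$. Define
$$N_v=\max_{a\in\{v,v+1\}}\|D(\cdot,a)\|_\infty,\qquad R_v=\max_{a\in\{v,v+1\}}\operatorname{osc}D(\cdot,a).$$
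Since $D$ is affine in $u$, we have $\|\lambda\|_\infty\le2N_v$ and $\operatorname{osc}\lambda\le2R_v$. For $|u-v|\le M+4$, we also have $\|D(\cdot,u)\|_\infty\le CN_v$ and $\operatorname{osc}D(\cdot,u)\le CR_v$. Put
$$\beta=L(L^2/J)^s,\qquad\omega=L^{-2}R_v+\beta,\qquad\zeta=\eta+\epsilon+\beta.$$

**LEMMA A.2.** *At every resolution, $N_v\le R_v+C(\eta+\epsilon)$. If $J\ge L^2$, then $N_v\le C\zeta$, and for $|u-v|\le M+4$ the oscillation of $D(\cdot,u)$ on each cell is at most $C\omega$.*

*Proof.* Suppose that $J\ge L^2$. A cell lies in a subcube of $\mathcal X$ of side $L^2/J$. Since $\|D(\cdot,u)\|_s\le CL$, this function is within $C\beta$ of its Taylor polynomial on the subcube. By equivalence of norms on polynomials modulo constants, the oscillation of that polynomial on the cell is at most $CL^{-2}$ times its oscillation on the subcube. This proves the last claim.

At any resolution, let $A$ be a cell, $a\in\{v,v+1\}$ and $\Delta=C_2(\eta+\epsilon)$. If $D(\cdot,a)\ge\Delta$ on $A$, then for $X_t\in A$, the inequality $V_t^*\ge a-\Delta/M^2$ implies $V_t^\theta\ge a$. By (9),
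$$\widehat\mu^\theta_{A,\mathcal X}(\{u\ge a\})\ge e^{-a+\Delta/M^2-\epsilon}-\eta e^{-v}.$$
This contradicts (a) for large $C_2$. If $D(\cdot,a)\le-\Delta$ on $A$, then $V_t^\theta\ge a$ implies $V_t^*\ge a+\Delta/M^2$, which contradicts (a) in the same way.

By continuity, $\inf_A|D(\cdot,a)|\le\Delta$ for every cell. This gives the first claim. For $J\ge L^2$ it gives $N_v\le\Delta+C\omega$, and $R_v\le2N_v$ yields $N_v\le C\zeta$. ∎

For upper bounds we may assume $\kappa\le b$, since $\mathcal P_\kappa\subset\mathcal P_b$ and $r_\kappa=r_b$ when $\kappa\ge b$. Write $r=r_\kappa$, and define the *working resolution*
$$J=\lfloor n^{r/s}L^{-20/p}\rfloor,\qquad v=\begin{cases}\lfloor rL/b\rfloor,&\kappa\le1/2,\\ \lfloor rL/\kappa\rfloor,&\kappa>1/2.\end{cases}$$
By (2), $m\ge L^{20}n^{2r(1-\kappa/b)}$ in the first case and $m\ge L^{20}$ in the second. With $\delta=Me^{-\kappa v}$, both cases give
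$$\zeta\le2L^{-7},\qquad\epsilon+\beta+\delta\zeta\le n^{-r}L^C. \tag{10}$$

For the rest of this subsection, use this resolution and assume $\kappa>0$. Fix $a\in\{v,v+1\}$ and put $w=a^{-2}\asymp L^{-2}$. Define
$$K=[a-w,a+2w]\times[a+d-w,a+d+2w],$$
$$S_y=K\cap\{u'-u\le y\},\qquad G(y)=\mu(S_y).$$

**LEMMA A.3.** *Suppose that $\Delta\ge4\epsilon$ and that*
$$G(y-\epsilon)\le G(y-\Delta+\epsilon)+C\zeta e^{-v}\quad\text{whenever }|y-d|\le1/2. \tag{11}$$
*Then $\Delta\le C'L^2\delta\zeta$.*

*Proof.* Since $\delta\le w$, Condition $\mathcal R_\kappa$ shows that $dG$ gives mass at least $we^{-v}/C$ to $[d-\delta,d+\delta]$. Cover this interval by at most $4\delta/\Delta+1$ half-open intervals of length $\Delta/2$. By (11), each has mass at most $C\zeta e^{-v}$. Hence $w\le C\zeta(4\delta/\Delta+1)$, and $\zeta=o(w)$ gives the result. ∎

For $X_t=x$ and $X_{t+1}=x'$ in $\mathcal X$, write $z=(u,u')=(V_t^*,V_{t+1}^*)$ and $z_\theta=(u_\theta,u'_\theta)=(V_t^\theta,V_{t+1}^\theta)$. Lemma A.2 and the monotonicity of $\phi_x$ give $\sigma=C\zeta$ such that
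$$z\in K^{-\sigma}\Rightarrow z_\theta\in K,\qquad z_\theta\in K^{2\epsilon}\Rightarrow z\in K^\sigma. \tag{12}$$
Both margins of $\mu$ are exponential, so
$$\mu(K^{\sigma+\epsilon}\setminus K^{-\sigma-\epsilon})\le C\zeta e^{-v}. \tag{13}$$
Let $f$ and $g$ be constant on each cell, equal to the values at its center of $D(\cdot,a)$ and $D(\cdot,a+d)$, respectively.

**LEMMA A.4.** *Let $(A,B)$ and $(A',B')$ be admissible, $\xi\in\mathbb R$ and $\Delta>0$. Suppose that $g(x')-f(x)\le\xi-\Delta$ on $A\times B$ and $g(x')-f(x)\ge\xi$ on $A'\times B'$. Then $\Delta\le C(\omega+\epsilon+L^2\delta\zeta)$.*

*Proof.* Put $\lambda_0=\lambda(0)=o(1)$ and $\ell(y)=y+\lambda_0(y-d)$. Expand $D(x,\cdot)$ at $a$ and $D(x',\cdot)$ at $a+d$. Lemma A.2 and $\operatorname{osc}\lambda\le2R_v$ give, for $z\in K^\sigma$,
$$|u'_\theta-u_\theta-\ell(u'-u)-g(x')+f(x)|\le C_3\omega.$$
We may assume that $\Delta\ge8(C_3\omega+\epsilon)$. The sets are nonempty, so $\xi$ and $\xi-\Delta$ are $O(N_v)=o(1)$.

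For $|y-d|\le1/2$, put $y'=\ell(y)+\xi-\Delta+C_3\omega$. By (12):

- On $A\times B$, the conditions $z\in K^{-\sigma}$ and $u'-u\le y$ imply $z_\theta\in S_{y'}$.
- On $A'\times B'$, the condition $z_\theta\in S_{y'}^{2\epsilon}$ implies $z\in K^\sigma$ and $\ell(u'-u)\le\ell(y)-3\Delta/4$, hence $u'-u\le y-\Delta/2$.

All these polygons belong to $\mathcal S_v$. Constraint (b) therefore gives
$$\widehat\mu^*_{A,B}(K^{-\sigma}\cap\{u'-u\le y\})\le\widehat\mu^*_{A',B'}(K^\sigma\cap\{u'-u\le y-\Delta/2\})+2\eta e^{-v}.$$
By (9) and (13), inequality (11) holds with $\Delta/2$ in place of $\Delta$. Apply Lemma A.3. ∎

### A.2. Upper bounds

*Proof of Theorem 2.1.* We first show that $R_v\le n^{-r}L^C$ at the working resolution. For $\kappa=0$, this follows from Lemma A.2 and (10).

For $\kappa>0$, we adapt the argument that an expander graph has logarithmic diameter [15]. Let $\Delta$ be twice the bound in Lemma A.4. Let $m_f$ and $m_g$ be medians of $f$ and $g$ under Lebesgue measure, and set
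$$A_j=\{f>m_f+j\Delta\},\qquad B_j=\{g>m_g+j\Delta\},\qquad j\ge0.$$
These sets have volume at most $1/2$.

On $A_{j+1}\times B_j^c$ we have $g(x')-f(x)\le m_g-m_f-\Delta$. On the admissible pair $\{f\le m_f\}\times\{g\ge m_g\}$ we have $g(x')-f(x)\ge m_g-m_f$. By Lemma A.4, the pair $(A_{j+1},B_j^c)$ is not admissible. Consequently,
$$|A_{j+1}|\le|B_j|/2.$$
Comparing $A_j^c\times B_{j+1}$ with $\{f\ge m_f\}\times\{g\le m_g\}$ gives $|B_{j+1}|\le|A_j|/2$ in the same way. Thus $A_j$ is empty once $2^j>J^p$.

The statement of Lemma A.4 is unchanged when $(f,g)$ is replaced by $(-f,-g)$. The same argument therefore bounds $f$ from below, and $\operatorname{osc}f\le CL\Delta$. Using Lemma A.2 and both values of $a$, we obtain
$$R_v\le CL\big(L^{-2}R_v+\beta+\epsilon+L^2\delta\zeta\big).$$
Absorbing the first term and using (10) gives $R_v\le n^{-r}L^C$. Since $D$ is affine in $u$,
$$\operatorname{osc}\lambda+\sup_{0\le u\le3L}\operatorname{osc}D(\cdot,u)\le n^{-r}L^C. \tag{14}$$
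Now $\gamma_\theta=\gamma_{\theta_n}/(1+\lambda)$ and $r<b$, so (4) follows.

Next use the resolution $(v_\star,1)$, with $v_\star=\lfloor L/(1+2b)\rfloor$. Its tolerances are at most $CL^3n^{-r_\star}$. Lemma A.2 and (14) give $N_{v_\star}\le n^{-\min(r,r_\star)}L^C$. A bound of the same form then holds for $\lambda$ and $D(\cdot,0)$, which proves (5). The quantile bound follows from (5) and $\mathcal T$, because $(1-\tau)^b\le n^{-b}$. ∎

*Proof of the upper bound in Theorem 2.3.* Add to (a) and (b) the requirement that $\widehat\mu^\theta_{\mathcal X,\mathcal X}$ satisfy the bounds (9). The candidate $\theta_n$ still passes on $\mathcal E_n$. Let $\widetilde\gamma=\gamma_\theta$ for a candidate that passes.

At the working resolution, for $z\in K^\sigma$,
$$(u'_\theta-u_\theta)-(u'-u)=\lambda_0\{d+O(w)\}+O(R_v).$$
Suppose that $|\lambda_0|\ge C_4(R_v+\epsilon)$, with $C_4$ large depending on $d$. The displayed difference then has a fixed sign, and its modulus is at least $\Delta=|\lambda_0d|/2\ge4\epsilon$.

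If it is negative, then $z\in K^{-\sigma}$ and $u'-u\le y$ imply $z_\theta\in S_{y-\Delta}$. If it is positive, then $z_\theta\in S_y$ implies $z\in K^\sigma$ and $u'-u\le y-\Delta$. In either case (9), (13) and the added requirement give (11).

Hence $|\lambda_0|\le C(R_v+\epsilon+L^2\delta\zeta)$ in all cases. Together with (10) and (14), this gives $\|\lambda\|_\infty\le n^{-r}L^C$. ∎

*Proof of Theorem 3.1 and Corollary 3.2.* Work on $\mathcal E_n\cap\{\max_{t\le n}V_t\le2L\}$, with $\theta=(\widehat\gamma,\widehat c)$. Put $\varrho_n=(k/n)^b+n^{-r}L^C$ and $v=\lfloor\log\{n/(8Mk)\}\rfloor$. By Lemma A.1 at resolution $(v,1)$, at least $2k$ of the $V_t^*$ are at least $v$. By (7), the corresponding $V_t$ exceed $v-1$.

For $x,x'\in\mathcal X$, the map $u\mapsto\phi_x^{-1}(\phi_{x'}(\Psi(x',u)))$ is nondecreasing. By (7) and (14), it equals $u+O(\varrho_n)$ uniformly on $[v-2,2L]$. With $x'=X_t$, it sends $V_t$ to $\phi_x^{-1}(\widehat V_t)$. Thus
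$$\phi_x^{-1}(\widehat V_{(i)})=V_{(i)}+O(\varrho_n),\qquad i\le k+1.$$
The identity $\widehat c(x)+\widehat\gamma(x)\phi_x(u)=c_{\theta_n}(x)+\gamma_{\theta_n}(x)u$ proves the theorem.

It follows that, uniformly in $x$, $\check\gamma(x)/\gamma(x)=H_k+O(\varrho_n)$. By $\mathcal T$,
$$\frac{\log\{\check q(\tau_n|x)/q(\tau_n|x)\}}{\gamma(x)\Lambda_n}=H_k-1+\frac{V_{(k+1)}-\log(n_{\mathcal X}/k)}{\Lambda_n}+O(\varrho_n).$$
Under the assumptions of the corollary, $\sqrt k\varrho_n\to0$ and $\Lambda_n\ge\log k\to\infty$. ∎

### A.3. Lower bounds

We use the two-point method [19, Chapter 2]. Suppose that the total variation distance between two sample laws tends to zero, and that the corresponding values of a functional differ by at least $2\Delta$. Every estimator then errs by at least $\Delta$, with probability at least $1/2-o(1)$, under one of the two laws.

Let the $X_t$ be i.i.d. uniform on $\mathcal X$. Under the null, $\log Y_t=V_t$. Under the alternative, the ranks have the same law and $\log Y_t=T(X_t,V_t)$, where
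$$T(y,u)=u+\vartheta L^{-1}\varphi(y)\psi(u-v_0),\qquad e^{-bv_0}=\vartheta.$$
The function $\psi$ is smooth, with $0\le\psi'\le1$, $\psi=0$ on $(-\infty,0]$ and $\psi(u)=u-1$ on $[2,\infty)$. Unless stated otherwise,
$$\varphi(y)=\varphi_0((y-x)/h),\qquad h=(\vartheta L)^{1/s},\qquad\vartheta=(nL^{2+p/s})^{-r_\kappa},$$
where $\varphi_0$ is smooth and compactly supported, with $0\le\varphi_0\le1=\varphi_0(0)$.

The alternative has $\gamma=1+\vartheta L^{-1}\varphi$ and $c=-\vartheta L^{-1}(v_0+1)\varphi$, so $\|\gamma-1\|_s+\|c\|_s=O(1/L)$. Its remainder in $\mathcal T$ vanishes for $u\ge v_0+2$ and is at most $CL^{-1}e^{-bu}$ elsewhere. Both hypotheses therefore satisfy $\mathcal T$.

Since $r_\kappa<b$, we have $v_0\le L-2$. Each functional in Theorem 2.2 thus differs by at least $\vartheta/L$ between the hypotheses. Define
$$Q_n=nh^p\int_{v_0}^{2L}e^{-u}\min(1,\vartheta^2e^{2\kappa u})\,du.$$
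In the three cases of (2), the integrand is at most $\vartheta^{2+(1-2\kappa)/b}$, $\vartheta^{1/\kappa}$ and $\vartheta^{1/b}$, respectively. The second bound uses $\min(1,y^2)\le y^{1/\kappa}$ for $\kappa\ge1/2$. Hence
$$Q_n\le2nL^{1+p/s}\vartheta^{1/r_\kappa}=2/L.$$

*Proof of Theorem 2.2.* Theorem 2.1 gives the upper bounds.

*The exponent $r_\kappa$.* Put $\Phi(u)=\int_0^ue^{\kappa y}dy$ and, for integers $j\ge0$,
$$\chi_j(u)=\cos\{\tfrac\pi2(\Phi(u)-j)\}\,\mathbb 1\{|\Phi(u)-j|\le1\}.$$
For $u\ge0$, the vector $\chi(u)=(\chi_j(u))_j$ lies on the unit sphere of $\ell^2$ and moves with speed $(\pi/2)e^{\kappa u}$.

Let $p_j=\int_0^\infty\chi_j^2(u)e^{-u}du$. Let $(I_t)$ be the stationary chain that stays in place with probability $1/2$ and is otherwise redrawn from $(p_j)$. Given the chain, draw the $V_t$ independently with densities $\chi_{I_t}^2(u)e^{-u}/p_{I_t}$. They are standard exponential, and $\alpha(j)\le2^{-j}$.

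When the chain stays in place, $|\Phi(V_2)-\Phi(V_1)|\le2$. For large $V_1$, this gives $|V_2-V_1|\le4e^{-\kappa V_1}$. So $\mathcal W$ and $\mathcal R_\kappa$ hold with $d=0$ for large $M$. For the i.i.d. statement, take $\kappa=0$ and redraw $I_t$ at every step.

Reveal $(I_t)$ to the statistician. The law of $(X_t,I_t)$ is the same under both hypotheses, and given these variables the responses are independent. By subadditivity and a change of variables, the squared Hellinger distance is at most
$$n\int_{\mathcal X}\int_0^\infty e^{-u}\big\|\chi(T)\,e^{-(T-u)/2}\sqrt{\partial_uT}-\chi(u)\big\|_{\ell^2}^2\,du\,dy.$$
The integrand vanishes unless $\varphi(y)\ne0$ and $u\ge v_0$. For $u\le2L$ we have $0\le T-u\le2\vartheta$ and $0\le\partial_uT-1\le\vartheta$, so the squared norm is at most $C\min(1,\vartheta^2e^{2\kappa u})$. For $u>2L$ it is bounded. The total is at most $C(Q_n+1/n)\to0$.

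*The exponent $r_\star$.* This part follows the idea of [14]. Let $V_t=V_{t-1}$ with probability $1/2$, and otherwise draw a new exponential variable. Then $\mathcal W$ and every $\mathcal R_\kappa$ hold.

Take $\varphi\equiv1$ and $\vartheta=n^{-r_\star}$. As before, $\mathcal T$ holds, and the tail index and the log-quantile each differ by at least $\vartheta/L$. The sample is a function of the covariates, the coin tosses and $n$ independent copies of $V$ or of $T(V)$. The squared Hellinger distance is therefore at most
$$Cn\vartheta^2L^{-2}\int_{v_0}^\infty(1+u-v_0)^2e^{-u}du\le Cn\vartheta^{2+1/b}L^{-2}=CL^{-2}.\qquad∎$$

*Proof of the lower bounds in Theorem 2.3.* (i) Generate both samples from the same $(X_t,V_t)$. They differ only if $\varphi(X_t)\ne0$ and $V_t>v_0$ for some $t\le n$. This has probability at most $Cnh^p\vartheta^{1/b}=CL^{-2}$.

(ii) By (i), we may assume that $\kappa<b$. The Student density satisfies $|f_\xi'|+|f_\xi''|\le Cf_\xi$. By convolution, the density $f_Z$ satisfies the same bound, and $f_Z(z)\ge z^{-\nu-1}/C$ for large $z$. The joint density
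$$\mathsf p(z)=f_Z(z_1)\prod_{t=2}^nf_\xi(z_t-\phi z_{t-1})$$
therefore has a logarithm whose Hessian is tridiagonal, with entries bounded uniformly in $n$.

Put $\Gamma(u)=F_Z^{-1}(1-e^{-u})$, so that $\Gamma'=e^{-u}/f_Z(\Gamma)$. The bounds above and (15) below give $\Gamma'+|(\log\Gamma')'|\le Ce^{\kappa u}$ for large $u$.

Let $v_1=\min\{2L,\kappa^{-1}\log(1/\vartheta)\}$. Multiply $T-u$ by a smooth cutoff equal to one below $v_1-1$ and zero above $v_1$. This changes the alternative sample with probability at most $Cnh^pe^{-v_1}\le C(Q_n+1/n)$.

Condition on the covariates. Under the null, $\Gamma(\log Y_t)=Z_t$. Under the modified alternative, it equals $Z_t+B_t(Z_t)$, with $B_t$ smooth and compactly supported. At the point $\Gamma(u)$,
$$|B_t|+|\log(1+B_t')|\le C\vartheta e^{\kappa u}\,\mathbb 1\{\varphi(X_t)\ne0,\ v_0\le u\le v_1\}\le C.$$
By Taylor's formula, the Kullback–Leibler divergence of the modified alternative from the null is
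$$\begin{aligned}&\mathbb E\Big[\log\frac{\mathsf p(Z)}{\mathsf p(Z+B)}-\sum_t\log(1+B_t')\Big]\\&\qquad\le-\sum_t\mathbb E[B_t\,\partial_t\log\mathsf p+B_t']+C\sum_t\mathbb E[B_t^2+(B_t')^2].\end{aligned}$$
The first sum is zero by integration by parts. After averaging over the covariates, the second is at most $CQ_n\to0$. Pinsker's inequality completes the proof. ∎

## Appendix B: Proofs for the examples

*Proof of Proposition 4.1.* The function $F_Z$ is Lipschitz and $\mathbb E|\xi_1|<\infty$. Truncating the series therefore proves $\mathcal W$, with $W_t=\xi_t$. We next show that, for some $C_Z>0$,
$$1-F_Z(z)=C_Zz^{-\nu}\{1+O(1/z)\}. \tag{15}$$

Put $T_j=\sum_{i\ne j}|a_i\xi_{-i}|$, and choose weights $w_i\propto\varrho^{i/2}$ summing to one. If every $T_j$ exceeds $z/3$, then $|a_i\xi_{-i}|>w_iz/3$ for at least two indices. This has probability $O(z^{-2\nu})$.

The events $\{Z_0>z,\ T_j\le z/3\}$ are disjoint. On $\{T_j\le z/3\}$, the conditional probability of $Z_0>z$ given $(\xi_{-i})_{i\ne j}$ is
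$$|a_j|^\nu z^{-\nu}\{c_\pm/\nu+O((1+T_j)/z)\},$$
uniformly in $j$, where the sign is that of $a_j$. Since $\sup_j\mathbb ET_j<\infty$ and $\nu>1$, taking expectations and summing proves (15).

Thus $V_t=\nu\log Z_t-\log C_Z+O(1/Z_t)$ for large $Z_t$. The conditioning event in $\mathcal R_\kappa$ contains an event $\{z_1\le Z_1\le z_2\}$ with $z_1\asymp e^{v/\nu}$ and $z_2-z_1\asymp z_1v^{-2}$.

For a large constant $K_0$, the event $\{|Z_1-\xi_1|\le K_0,\ |Z_2-a_1\xi_1|\le K_0\}$ has probability at least $1/2$ and is independent of $\xi_1$. Intersect it with $\{z_1+K_0\le\xi_1\le z_2-K_0\}$, whose probability is of order $v^{-2}e^{-v}$. On the intersection, the conditioning event holds and $V_2-V_1=\nu\log a_1+O(e^{-v/\nu})$. ∎

*Proof of Proposition 4.2.* The process is finitely dependent, so $\mathcal W$ holds. Also, $V_t=\log Z_t+O(1/Z_t)$ for large $Z_t$.

With a fixed positive probability, all variables entering $(Z_1,Z_2)$ other than $\xi_{l,1-j}$ are at most one. On this event, for large $\xi_{l,1-j}$, we have $Z_1=a_{l,j}\xi_{l,1-j}$ and $Z_2=a_{l,j+1}\xi_{l,1-j}$. The values of $\xi_{l,1-j}$ that put $V_1$ in $[v,v+v^{-2}]$ have probability of order $v^{-2}e^{-v}$. They give $V_2-V_1=d+O(e^{-v})$. ∎

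*Proof of Proposition 4.3.* Truncating $U_t=\sum_{j\ge0}N^{-j}\xi_{t-j}$ proves $\mathcal W$. The event $\{\xi_2=(N-1)/N\}$ has probability $1/N$ and is independent of $U_1$. On it, $1-U_2=(1-U_1)/N$, that is, $V_2=V_1+\log N$. ∎
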